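\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathbb G}
\newcommand{\LL}{\mathcal L}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{H\"older Families of Gibbs Measures and their Gaussian Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62B15, 37D35, 62M09, 37A50}
\keywords{Gibbs measure, dynamical time series, Le Cam distance, Gaussian shift, Hausdorff dimension}

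\begin{abstract}
On a mixing subshift of finite type $\Omega$ with a conformal metric we observe $n$ symbols of one orbit, drawn from the Gibbs measure of an unknown potential in a ball of $\beta$-H\"older functions. We show that this experiment is asymptotically equivalent, in the sense of Le Cam, to a Gaussian shift if and only if $\beta>\frac12\dim_H\Omega$. Above the threshold the equivalence holds on the whole ball, with an explicit drift. At and below it no drift works, however small the ball. As an application we obtain the optimal power of tests in the presence of an unknown nuisance potential.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

Statistical results for Gibbs measures have mostly been obtained one procedure at a time. Ji \cite{Ji} found efficient estimators for functionals of a Gibbs measure with unknown H\"older potential. Entropy estimators are studied in \cite{CM}, posterior distributions in \cite{MMN}, and tests between two given measures in \cite{DLL}. Our starting point is the paper of Denker, Kesseb\"ohmer, Lopes and Lopes \cite{DKLL}, which sets out to carry the classical theory of estimation and testing over to the potentials $f_0+\sum_{i=1}^d\theta_if_i$. The functions $f_i$ are assumed known there, and the semiparametric problem with unknown $f_i$ is left aside.

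The classical theory rests on the fact that a regular model is close to the observation of a signal in Gaussian noise. We ask whether this is true for Gibbs measures when the whole potential is unknown. Closeness is measured by Le Cam's distance, so that a positive answer reduces every decision problem with bounded loss, in every subfamily, to a Gaussian one. We prove that the answer is positive for a ball of $\beta$-H\"older potentials exactly when
\[
\beta>\tfrac12\dim_H\Omega .
\]
The dimension is that of the phase space. The observed measures may all have much smaller dimension, and this has no effect on the threshold.

For independent observations on an interval, equivalence with white noise above smoothness $1/2$ is due to Brown and Low \cite{BL} and Nussbaum \cite{Nu}. Brown and Zhang \cite{BZ} showed that these equivalences fail at $1/2$. Stationary Gaussian sequences are treated in \cite{GNZ}. The closest published result we know for non-Gaussian time series is that of Grama and Neumann \cite{GN} on first order autoregression; it is local and requires smoothness above $5/2$. Dalalyan and Rei\ss\ \cite{DR} obtain a local Gaussian shift for ergodic diffusions. They point out that no variance stabilizing transformation is known, and use a model with parameter dependent variances for global statements. Gibbs measures fall under none of these results. Their memory is infinite, they are in general multifractal, and any two distinct ones are mutually singular, so that there is no invariant density to work with.

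The proof has three parts. First we show that, locally, $m$ symbols together with a Gaussian observation of strength $m$ are equivalent to a Gaussian observation of strength $2m$. A dyadic induction then removes the symbols altogether. This part uses a Brownian embedding, as does \cite{GN}, the completion of a stopped martingale to a deterministic bracket from \cite{DR}, and a triangular factorization as in Rei\ss\ \cite{Re}. Second, we construct one map into Euclidean space which is nearly isometric for the asymptotic covariance at every potential of the ball. It is an explicit infinite-dimensional use of Nash's spirals \cite{Na}, and it makes the globalization argument of \cite{Nu} available. Third, for the converse we perturb at scale $1/n$, as in \cite{BZ}, and add a rigidity argument which excludes all drifts at once.

Section \ref{sec:2} states the results. Section \ref{sec:3} contains the thermodynamic and statistical tools, including the near isometry, and Section \ref{sec:4} the proofs of the main theorems. Tests are treated in Section \ref{sec:5} and examples in Section \ref{sec:6}.

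\section{Main results}\label{sec:2}

\subsection{The statistical model}
Let $\Omega\subset\{1,\dots,a\}^{\mathbb N_0}$ be a topologically mixing subshift of finite type, given by a $0$--$1$ matrix and not reduced to a point. Denote the shift by $\sigma$ and the coordinates by $X_0,X_1,\dots$, and put $S_nf=\sum_{t<n}f\circ\sigma^t$. All words are admissible. A word $w$ has length $|w|$ and cylinder $[w]$. Deleting its first letter gives $\sigma w$, and deleting its last letter gives $w^-$. The first $k$ letters of $x$ form the word $x|_k$.

Fix a H\"older continuous function $\chi>0$ and put
\[
d(w)=\sup_{x\in[w]}e^{-S_{|w|}\chi(x)} .
\]
For $x\ne y$ let $d(x,y)=d(w)$, where $w$ is their longest common prefix. By Bowen's formula the Hausdorff dimension $\delta$ of $(\Omega,d)$ is the root of $P(-\delta\chi)=0$, where $P$ is the pressure. For $\beta>0$ let $|F|_\beta=\sup_{x\ne y}|F(x)-F(y)|/d(x,y)^\beta$. Fix $R>0$ and a potential $F_*$ with $|F_*|_\beta<\infty$. The parameter space is
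\[
\Theta=\{F:\Omega\to\mathbb R:\ |F-F_*|_\beta\le R\}.
\]
Let $\mu_F$ be the invariant Gibbs measure of $F$, and let $\mathcal E_n$ be the experiment of observing $X_0,\dots,X_{n-1}$ under $\mu_F$, $F\in\Theta$.

\begin{definition}\label{def:2.1}
The \emph{deficiency} of $\mathcal A=(\P_F)_{F\in\Theta}$ with respect to $\mathcal B=(\Q_F)_{F\in\Theta}$ is $\inf_{\mathsf K}\sup_F\|\mathsf K\P_F-\Q_F\|_{TV}$, where $\mathsf K$ runs through Markov kernels. The \emph{Le Cam distance} $\Delta(\mathcal A,\mathcal B)$ is the larger of the two deficiencies.

Let $\Xi$ be any map from $\Theta$ into a separable real Hilbert space. The \emph{Gaussian shift} $\G(\Xi)$ with \emph{drift} $\Xi$ is the experiment of observing $\Xi(F)+W$, where $W$ is standard Gaussian white noise on that space.
\end{definition}

\subsection{Global approximation}
For large $n$ put
\begin{gather*}
j=\lceil\sqrt{\log n}\,\rceil,\qquad K=\lceil(\log n)^2\rceil,\qquad \eps=a^{-j},\\
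\alpha_k=\Big(1-\frac{\eps^2}8(K-k+1)(K-k+2)\Big)^{1/2}\qquad(j\le k\le K).
\end{gather*}
Define
\[
\psi_F(w)=\log\frac{\mu_F[w]}{\mu_F[\sigma w]}\quad(|w|=j),\qquad
\psi_F(w)=\log\frac{\mu_F[w]\,\mu_F[\sigma w^-]}{\mu_F[\sigma w]\,\mu_F[w^-]}\quad(|w|>j),
\]
and let $\Phi(F)$ be the complex vector with coordinates
\begin{equation}\label{eq:2.1}
\Phi_w(F)=\eps\sqrt{\mu_F[w]}\;\exp\big(\mathrm i\,\alpha_{|w|}\psi_F(w)/\eps\big),\qquad j\le|w|\le K .
\end{equation}
We identify $\mathbb C$ with $\mathbb R^2$. Thus in $\G(\sqrt n\,\Phi)$ one observes the numbers $\sqrt n\,\Phi_w(F)$ with independent standard normal errors in their real and imaginary parts.

\begin{theorem}\label{theo:2.2}
If $\beta>\delta/2$, there is $c>0$ such that for all large $n$
\[
\Delta\big(\mathcal E_n,\G(\sqrt n\,\Phi)\big)\le e^{-c\sqrt{\log n}} .
\]
\end{theorem}

\begin{theorem}\label{theo:2.3}
If $\beta\le\delta/2$, then for every $F_*$ and every $R>0$
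\[
\liminf_{n\to\infty}\ \inf_\Xi\ \Delta\big(\mathcal E_n,\G(\Xi)\big)>0,
\]
where the infimum is taken over all drifts.
\end{theorem}

\subsection{Local approximation}
For $F^0\in\Theta$ the asymptotic variance
\[
\|f\|_{F^0}^2=\lim_{m\to\infty}\frac1m\Var_{\mu_{F^0}}(S_mf)
\]
defines a Hilbert norm on H\"older functions modulo constants and coboundaries. Let $\mathcal H_{F^0}$ be the completion. Put
\[
D_n(F,F^0)=\sqrt n\max_{|w|\le K}\big|\sqrt{\mu_F[w]}-\sqrt{\mu_{F^0}[w]}\big|
\]
and $U_n(F^0)=\{F\in\Theta:D_n(F,F^0)\le K^3\}$.

\begin{theorem}\label{theo:2.4}
Let $\beta>\delta/2$. On the parameter set $U_n(F^0)$, the Le Cam distance between $\mathcal E_n$ and the Gaussian shift with drift $\sqrt n(F-F^0)\in\mathcal H_{F^0}$ tends to zero, uniformly in $F^0\in\Theta$. Moreover, there is an estimator $\widehat F$ such that $\mu_F(F\in U_n(\widehat F))\to1$ uniformly on $\Theta$.
\end{theorem}

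\begin{remark}
The map $\Phi$ does not depend on $\chi,\beta,F_*$ or $R$. It does depend on $n$, through $j$ and $K$, and we do not address whether this can be avoided. In \cite{DKLL} the sample may also be drawn from the eigenmeasure of the transfer operator. After the first $K$ symbols are discarded, its law differs from the stationary one by $O(e^{-cK})$, so the theorems apply to the remaining sample.
\end{remark}

\section{Preliminaries}\label{sec:3}

The positive constants $c,C$ may change from line to line and depend only on $\Omega,\chi,\beta,F_*,R$. We always take $n$ large. Note that $K$ and $\eps^{-1}$ are $n^{o(1)}$, that $K=e^{o(j)}$, and that $e^{-cK}$ is smaller than every power of $1/n$.

\subsection{Gibbs measures}
By bounded distortion, adding a letter at either end of $w$ multiplies $d(w)$ by a factor in $[c,e^{-c}]$. The Gibbs measure $\mathfrak m$ of $-\delta\chi$ satisfies $\mathfrak m[w]\asymp d(w)^\delta$. Put $\rho(w)=d(w)^\beta$ and $\rho_k(x)=\rho(x|_k)$. If $\beta>\delta/2$, then $\rho(w)^2\le Ce^{-c|w|}\mathfrak m[w]$, and hence
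\begin{equation}\label{eq:3.1}
\sum_{w\in\mathcal W}\rho(w)^2\le Ce^{-ck}
\end{equation}
for every family $\mathcal W$ of words of length at least $k$ with disjoint cylinders. The hypothesis $\beta>\delta/2$ enters only through \eqref{eq:3.1}.

Let $|F|_\beta\le C$ and $\mu=\mu_F$. Let $\varphi>0$ be the leading eigenfunction of the transfer operator of $F$, and put
\[
\phi=F-P(F)+\log\varphi-\log\varphi\circ\sigma,\qquad g=e^\phi,\qquad \LL f(x)=\sum_bg(bx)f(bx).
\]
Then $\LL1=1$ and $\mu(f\cdot h\circ\sigma)=\mu(\LL f\cdot h)$. We use the following standard facts \cite[Chapter 1]{Bo}, \cite[Chapters 2, 3]{PP}:
\begin{gather}
|\phi|_\beta\le C,\qquad c\le g\le1,\label{eq:3.2}\\
\mu[w]\le Ce^{-c|w|},\qquad \mu[bw]\ge c\mu[w],\qquad\mu[wb]\ge c\mu[w],\label{eq:3.3}\\
\LL^{|w|+l}\1_{[w]}=\mu[w]\big(1+O(e^{-cl})\big)\qquad(l\ge0).\label{eq:3.4}
\end{gather}
The last one is exponential $\psi$-mixing. The constants depend on $F$ only through the bound on $|F|_\beta$; see \cite{St} for explicit constants in the Ruelle--Perron--Frobenius theorem. Using Cauchy--Schwarz for lags up to $K$ and decay of correlations beyond $K$, we get
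\begin{equation}\label{eq:3.5}
\Var_\mu(S_mf)\le Cm\big(K\mu(f^2)+e^{-cK}\big)\qquad\text{if }\|f\|_\infty+|f|_\beta\le C .
\end{equation}

Put $g_k(x)=\mu[x|_k]/\mu[\sigma(x|_k)]$ and $\phi_k=\log g_k$. For $k\ge2$, $g_k(x)$ is an average of values of $g$ on $[x|_k]$. Therefore, for all $k,m\ge1$,
\begin{equation}\label{eq:3.6}
|\phi_k-\phi|\le C\rho_k,\qquad \mu[x|_m]=\prod_{t<m}g_{m-t}(\sigma^tx).
\end{equation}
In particular $|\phi_K|_\beta\le C$. The Gibbs measure $\bar\mu$ of $\phi_K$ is the stationary Markov measure of order $K-1$ which agrees with $\mu$ on words of length at most $K$. It satisfies \eqref{eq:3.2}--\eqref{eq:3.6}, and for $m\le n$
\begin{equation}\label{eq:3.7}
\bar\mu[x|_m]=\prod_{t<m}g_{\min(K,m-t)}(\sigma^tx)=\mu[x|_m]\big(1+O(ne^{-cK})\big).
\end{equation}

\emph{Convention.} From here to the end of the proof of Theorem \ref{theo:2.2} we assume $\beta>\delta/2$ and replace every $\mu_F$ by $\bar\mu_F$, so that $g=g_K$. This moves $\mathcal E_n$ by $O(ne^{-cK})$ and changes neither $\Phi$ nor $D_n$.

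\subsection{Perturbation of Gibbs distributions}
Fix $F^0\in\Theta$ with associated objects $\mu^0,g^0,\phi^0_k,\LL_0$. Those of $F$ carry no index. Norms $\|\cdot\|_p$ and inner products refer to $\mu^0$, and $H_k$ is the space of real functions of the first $k$ letters. For $k\le K$ put
\[
\ell_k(x)=\log\frac{\mu[x|_k]}{\mu^0[x|_k]},\qquad v_k=\phi_k-\phi_k^0=\ell_k-\ell_{k-1}\circ\sigma,
\]
and let $r=\max_{k\le K}(|\ell_k|+|v_k|)$. The local parameter is
\[
z=z(F)=g/g^0-1=e^{v_K}-1\in H_K,\qquad \LL_0z=0 .
\]

\begin{lemma}\label{lem:3.1}
Let $D_n(F,F^0)\le L$ with $1\le L\le\eps^{-2}$. Then
\[
\|r\|_\infty\le n^{-c},\qquad \|r\|_4^4\le n^{-1-c},
\]
and $|\ell_k|+|v_k|\le CL(n\mu^0[w])^{-1/2}$ on $[w]$ whenever $|w|=k\le K$.
\end{lemma}

\begin{proof}
Put $s(w)=(n\mu^0[w])^{-1/2}$. On $[w]$ the hypothesis reads $|e^{\ell_k/2}-1|\le Ls(w)$. If $Ls(w)\le1/2$, this gives $|v_k|\le CLs(w)$, because $s(\sigma w)\le s(w)$. Otherwise the same bound holds since $v_k$ is bounded.

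Let $\mathcal S$ consist of the words with $\rho(w)\le s(w)$ and $\rho(w^-)>s(w^-)$. Their cylinders partition $\Omega$. By \eqref{eq:3.3} they satisfy $\rho(w)\asymp s(w)$ and $|w|\asymp\log n$. On such a cylinder $|v_k|\le CLs(w)$ holds for $k\le|w|$, and by \eqref{eq:3.6} also for $k>|w|$. So $v=\max_k|v_k|$ satisfies $\|v\|_\infty\le Ln^{-c}$ and, by \eqref{eq:3.1},
\[
n\|v\|_4^4\le CL^4\sum_{w\in\mathcal S}s(w)^2\le CL^4\sum_{w\in\mathcal S}\rho(w)^2\le L^4n^{-c}.
\]
Since $\ell_k=\sum_{t<k}v_{k-t}\circ\sigma^t$ and $KL=n^{o(1)}$, the bounds on $r$ follow. As $\ell_k$ is now known to be small, the hypothesis also gives $|\ell_k|\le CLs(w)$.
\end{proof}

The orthogonal projection of $L^2(\mu^0)$ onto $\ker\LL_0$ is $\pi f=f-(\LL_0f)\circ\sigma$. The spaces $\mathcal M_k=\pi H_k$ increase with $k$, and $z\in\mathcal M_K$. For $f\in\mathcal M_K$ and $j\le k\le K$ let $f^{(k)}$ be the orthogonal projection of $f$ onto $\mathcal M_k$, and put $f^{(j-1)}=0$.

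\begin{lemma}\label{lem:3.2}
For $F\in U_n(F^0)$ and $j\le k\le K$ we have $\|z^{(k)}-v_k\|_2\le e^{-cj}n^{-1/2}$.
\end{lemma}

\begin{proof}
Put $z_k=e^{v_k}-1$. By Lemma \ref{lem:3.1} and \eqref{eq:3.1},
\begin{equation}\label{eq:3.8}
\|z_k-v_k\|_2\le n^{-1/2-c},\qquad \|\rho_kz_k\|_2+\|\rho_k\ell_k\|_2\le CK^3e^{-ck}n^{-1/2}.
\end{equation}
Call $f\in H_k$ centred if $\sum_bg^0_k(bx)f(bx)=0$ for all $x$. The function $z_k$ is centred. Subtracting a function of $\sigma x$ does not change $\pi f$, so every element of $\mathcal M_k$ equals $\pi f$ for a centred $f$. For such $f$, \eqref{eq:3.6} gives $|\LL_0f|\le C\LL_0(\rho_k|f|)$. Hence
\begin{equation}\label{eq:3.9}
\|f-\pi f\|_2\le C\|\rho_kf\|_2,\qquad\|f\|_2\le2\|\pi f\|_2 .
\end{equation}

Let $z'_k$ be the orthogonal projection of $z$ onto $H_k$. On a cylinder $[bw]$ of length $k$,
\[
z_k'-z_k=\frac1{\mu^0[bw]}\sum_{l=k}^{K-1}\int_{[w]}(g_{l+1}-g_l)(bx)\,d\mu^0(x).
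\]
The $l$-th integrand depends on $x|_l$ only and is $O(\rho_l)$. Its integral over $[w]$ with respect to $\mu$ is $\mu[bw]-\mu[bw]=0$. We may therefore multiply it by $1-e^{\ell_l}$ without changing its $\mu^0$-integral. By \eqref{eq:3.3} and Jensen's inequality,
\[
\|z_k'-z_k\|_2\le C\sum_{l=k}^{K-1}\|\rho_l\ell_l\|_2 .
\]
Finally, for centred $f$,
\[
\langle z^{(k)}-\pi z_k,\pi f\rangle=\langle z-\pi z_k,f\rangle=\langle z_k'-z_k,f\rangle+\langle z_k-\pi z_k,f\rangle .
\]
Thus $\|z^{(k)}-\pi z_k\|_2\le2\|z'_k-z_k\|_2+2\|z_k-\pi z_k\|_2$. Now use \eqref{eq:3.8} and \eqref{eq:3.9}.
\end{proof}

We introduce coordinates at $F^0$ for the range of $\Phi$. For $y=(y_w)_{j\le|w|\le K}$ put
\[
\iota(y)_k=\sum_{|w|=k}\frac{\eps\,y_w}{\Phi_w(F^0)}\,\1_{[w]} .
\]
Then $\iota$ is a linear isometry into $\bigoplus_{k=j}^KL^2(\mu^0;\mathbb C)$. Let $u_j=v_j$, and $u_k=v_k-v_{k-1}$ for $k>j$. If $D_n(F,F^0)\le\eps^{-2}$, then $r\le\eps$, and \eqref{eq:2.1} gives
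\begin{equation}\label{eq:3.10}
\iota(\Phi(F))_k=\eps\exp\Big(\frac{\ell_k}2+\frac{\mathrm i\alpha_ku_k}\eps\Big)=\eps+\frac\eps2\ell_k+\mathrm i\alpha_ku_k+O(r^2/\eps).
\end{equation}

\begin{proposition}\label{prop:3.3}
There is a linear isometry $J$ on $\mathcal M_K$, depending only on $F^0$ and $n$, such that for all $F\in U_n(F^0)$
\[
\big\|\iota\big(\Phi(F)-\Phi(F^0)\big)-Jz\big\|\le e^{-cj}n^{-1/2}.
\]
\end{proposition}

\begin{proof}
For $j\le k\le K$ define
\[
(Jf)_k=\frac\eps2\sum_{l=j}^kf^{(l)}\circ\sigma^{k-l}+\mathrm i\alpha_k\big(f^{(k)}-f^{(k-1)}\big).
\]
The terms of the sum are orthogonal, since $f^{(l)}\in\ker\LL_0$. The increments $f^{(k)}-f^{(k-1)}$ are orthogonal as well. Counting how often each increment occurs, we find
\[
\|Jf\|^2=\sum_{k=j}^K\Big(\frac{\eps^2}4\binom{K-k+2}2+\alpha_k^2\Big)\|f^{(k)}-f^{(k-1)}\|_2^2=\|f\|_2^2 .
\]
Compare $Jz$ with \eqref{eq:3.10}, using
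\[
\ell_k=\sum_{l=j}^kv_l\circ\sigma^{k-l}+\ell_{j-1}\circ\sigma^{k-j+1}.
\]
By Lemma \ref{lem:3.2} the error is at most
\[
CK^2e^{-cj}n^{-1/2}+K\eps\|\ell_{j-1}\|_2+CK\eps^{-1}\|r\|_4^2 .
\]
Lemma \ref{lem:3.1} bounds the last term and gives $\|\ell_{j-1}\|_2\le CK^3(a^j/n)^{1/2}$. Since $\eps a^{j/2}=a^{-j/2}$, the claim follows.
\end{proof}

\subsection{Statistical calculus}
We recall some facts from \cite{LY}. The distance $\Delta$ satisfies the triangle inequality. It does not increase when the parameter set is restricted or when both experiments are multiplied by the same independent experiment. Passing to a sufficient statistic gives distance zero. On a common sample space, $\Delta\le\sup_F\|\P_F-\Q_F\|_{TV}$.

Let $\mathsf N$ be the standard normal distribution function. Two white noise laws with means $\xi,\xi'$ have total variation distance
\begin{equation}\label{eq:3.11}
2\,\mathsf N\big(\tfrac12\|\xi-\xi'\|\big)-1\le\|\xi-\xi'\| .
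\end{equation}
Up to distance zero, $\G(\Xi)$ depends only on the numbers $\|\Xi(F)-\Xi(F')\|$. In particular $\G(\sqrt s\,\Xi)\otimes\G(\sqrt t\,\Xi)$ is equivalent to $\G(\sqrt{s+t}\,\Xi)$.

We write $\mathcal A\approx\mathcal B$ if $\Delta(\mathcal A,\mathcal B)\le e^{-cj}$. Up to $O(\log n)$ such relations may be chained. A relation holds \emph{locally} if it holds on $U_n(F^0)$, uniformly in $F^0\in\Theta$. With $\mathcal T_m=\G(\sqrt m\,z)$, Proposition \ref{prop:3.3} gives
\begin{equation}\label{eq:3.12}
\G(\sqrt m\,\Phi)\approx\mathcal T_m\quad\text{locally, for }m\le n .
\end{equation}

A \emph{pilot} is an estimator $\widehat F$ with finitely many values in $\Theta$ such that, for every $F$, we have $F\in U_n(\widehat F)$ with probability at least $1-1/n$.

\begin{lemma}[cf.\ \cite{Nu}]\label{lem:3.4}
If $\mathcal A$ has a pilot and $\mathcal B\approx\mathcal B'$ locally, then $\mathcal A\otimes\mathcal B\approx\mathcal A\otimes\mathcal B'$ on $\Theta$.
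\end{lemma}

\begin{proof}
Keep the first observation, and apply to the second the kernel belonging to $U_n(\widehat F)$. This adds at most $1/n$ to either deficiency.
\end{proof}

Let $\mathcal C_m$ be the experiment of observing $m+K-1$ consecutive symbols. We read them from right to left. Let $x_0$ be the word formed by the last $K-1$ symbols, let $b_t$ be the $t$-th symbol to its left, and put $x_t=(b_tx_{t-1})^-$. Then $(x_t)_{0\le t\le m}$ is a stationary Markov chain, in which $b_t=b$ has conditional probability $g(bx_{t-1})$.

\begin{lemma}\label{lem:3.5}
Let $2K\le m\le n$. Suppose that, given the sample, $Z_1,\dots,Z_m$ are independent and the law of $Z_t$ is a fixed function of $b_tx_{t-1}$. Suppose that $\E|Z_t|^l\le 2^l\,l!\,p$ for all $l\ge1$. Then with probability at least $1-8Ke^{-K^2}$
\[
\Big|\frac1m\sum_{t=1}^m(Z_t-\E Z_t)\Big|\le C\Big(\sqrt{K^3p/m}+K^3/m\Big).
\]
\end{lemma}

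\begin{proof}
Split the indices into residue classes modulo $2K$. Within a class the words $b_tx_{t-1}$ are separated by gaps of length $K$. By \eqref{eq:3.4}, the joint law of the corresponding $Z_t$ has density at most $(1+Ce^{-cK})^n\le2$ with respect to the product of the marginals. By Bernstein's inequality the centred sum over the class is at most $C(\sqrt{Kmp}+K^2)$ in modulus, outside an event of probability $4e^{-K^2}$. Sum over the classes.
\end{proof}

\begin{lemma}\label{lem:3.6}
Let $0=\Pi_0\le\Pi_1\le\dots\le\Pi_I=\Id$ be orthogonal projections in a Euclidean space. For symmetric $E$ with $\|E\|\le(4I)^{-2}$ there is an operator $T$, continuous in $E$, such that $T^*T=\Id-E$ and
\[
\|Tf-f\|\le2\|\Pi_iEf\|\qquad\text{for $f$ in the range of }\Pi_i-\Pi_{i-1}.
\]
\end{lemma}

\begin{proof}
Put $\mathsf t(X)=\frac12\sum_i(\Pi_{i-1}+\Pi_i)X(\Pi_i-\Pi_{i-1})$. Then $\|\mathsf t(X)\|\le I\|X\|$, and $\mathsf t(X)+\mathsf t(X)^*=X$ for symmetric $X$. The map $U\mapsto-\mathsf t(E+U^*U)$ sends the ball $\|U\|\le1/(4I)$ into itself with Lipschitz constant $1/2$. Let $U$ be its fixed point and $T=\Id+U$. Then $U+U^*+U^*U=-E$. For $f$ as stated, the fixed point equation gives $\|Uf\|\le\|\Pi_iEf\|+\frac14\|Uf\|$.
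\end{proof}

\section{Proof of the main theorems}\label{sec:4}

\subsection{Preliminary estimators}

\begin{lemma}\label{lem:4.1}
The experiments $\mathcal C_m$ with $n/5\le m\le n$, and the experiment $\G(\sqrt{n/2}\,\Phi)$, have pilots.
\end{lemma}

\begin{proof}
Fix a finite $1$-net of $\Theta$ for the pseudometric $D_n$. Suppose that estimates $\hat p(w)\ge0$ satisfy
\begin{equation}\label{eq:4.1}
\sqrt n\max_{|w|\le K}\big|\sqrt{\hat p(w)}-\sqrt{\mu[w]}\big|\le L .
\end{equation}
Then the best fitting point $\widehat F$ of the net satisfies $D_n(F,\widehat F)\le2L+1$. So it suffices to achieve $L=CK^{5/2}$. There are at most $Ka^K$ words to consider, so for each word we may discard an event of probability $e^{-cK^2}$.

In $\mathcal C_m$ let $\hat p(w)$ be the frequency of $w$ as a prefix of the words $b_tx_{t-1}$. Lemma \ref{lem:3.5} with $p=\mu[w]$ gives \eqref{eq:4.1} with $L=CK^{3/2}$.

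The Gaussian observation can be split, by randomization, into two independent observations $Y',Y''$ with drift $\frac12\sqrt n\,\Phi$. (Lemma \ref{lem:3.4} is unaffected by randomized pilots.) Put $\hat p(w)=4|Y'_w|^2/(n\eps^2)$ for $|w|\ge j$. For shorter $w$, sum these values over the extensions of $w$ of length $j$. Then \eqref{eq:4.1} holds with $L=2Ka^{j/2}/\eps$. We obtain a first estimate $F^0$ with $D_n(F,F^0)\le\eps^{-2}$, and we condition on it.

To improve this estimate we use the phases. Put
\[
\hat z=\frac2{\sqrt n}\sum_{k=j}^K\alpha_k^{-1}\operatorname{Im}\iota(Y'')_k .
\]
By \eqref{eq:3.10} and Lemma \ref{lem:3.1}, $\|\E\hat z-z\|_2\le n^{-1/2}$. For $h\in H_K$ the variable $\langle h,\hat z\rangle$ is Gaussian with variance at most $CK\|h\|_2^2/n$. For $|w|\le K$ take $h=\sum_{t<2K}\LL_0^t\1_{[w]}$, so that $\|h\|_2\le2K\sqrt{\mu^0[w]}$. The identity $\mu(f)-\mu(\LL_0f)=\mu(\LL_0(zf))$ telescopes to
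\[
\mu[w]-\mu\big(\LL_0^{2K}\1_{[w]}\big)=\mu\big(\LL_0(zh)\big)=\mu^0\big(zh\,e^{\ell_{K-1}\circ\sigma}\big).
\]
With \eqref{eq:3.4} and Lemma \ref{lem:3.1} this yields
\[
\mu[w]=\mu^0[w]+\langle h,z\rangle+O\big(\sqrt{\mu^0[w]/n}\big).
\]
Let $\hat p(w)$ now be the positive part of $\mu^0[w]+\langle h,\hat z\rangle$. Allowing the noise $K$ standard deviations, and using $\mu^0[w]\le2\mu[w]$, we get $|\hat p(w)-\mu[w]|\le CK^{5/2}\sqrt{\mu[w]/n}$. This implies \eqref{eq:4.1} with $L=CK^{5/2}$.
\end{proof}

\subsection{Absorbing a sample into a Gaussian observation}

\begin{proposition}\label{prop:4.2}
For $\sqrt n/3\le m\le n$ we have $\mathcal C_m\otimes\mathcal T_m\approx\mathcal T_{2m}$ locally.
\end{proposition}

\begin{proof}
Let $F\in U_n(F^0)$. By Lemma \ref{lem:3.1}, $\|z\|_\infty\le n^{-c}$, $\|z\|_2^4\le\|z\|_4^4\le n^{-1-c}$, and $\mu\le2\mu^0$ on words of length at most $K$. Write $\bar f(x)=\max_b|f(bx)|$. Since $g^0\ge c$, we have $\|\bar f\|_p\le C\|f\|_p$.

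\emph{Step 1: scales.} For $i\ge1$ let $\mathcal P_i$ be the set of words with $\mu^0[w]\le2^{-i}<\mu^0[w^-]$. These satisfy $\mu^0[w]\asymp2^{-i}$ and $|w|\asymp i$. Let $V_i$ be spanned by the $\1_{[bw]}$ with $w\in\mathcal P_i$. Let $\Pi_i$ be the orthogonal projection onto $V_i$, which is a conditional expectation, and let $\Pi_0=0$. Since $|z|_\beta\le C$, \eqref{eq:3.1} provides a constant $\gamma>0$ with
\[
\|z-\Pi_iz\|_2^2\le C2^{-i}\sum_{w\in\mathcal P_i}\rho(w)^2\le C2^{-(1+\gamma)i}.
\]
Put $I=\lfloor(1+\gamma/2)^{-1}\log_2m\rfloor$, so that $V_I\subset H_K$. Let $y=\Pi_Iz$ and $y_i=(\Pi_i-\Pi_{i-1})z$. As $2^i\|y_i\|_2^2\le C\min(2^{-\gamma i},2^in^{-1/2})$, we have
\begin{equation}\label{eq:4.2}
2^I/m\le n^{-c},\qquad m\|z-y\|_2^2\le n^{-c},\qquad 2^i\|y_i\|_2^2\le n^{-c}.
\end{equation}

\emph{Step 2: Brownian embedding.} Under $\P^0$ let $x_0$ have law $\mu^0$, and let $(B,B')$ be an independent planar Brownian motion on $[0,m]$. Together they generate a filtration $(\mathcal F_s)$. Obtain $b_t$ from $B_t-B_{t-1}$ by the quantile transformation for the probabilities $g^0(bx_{t-1})$. Define
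\[
\frac{d\P_F}{d\P^0}=e^{\ell_{K-1}(x_0)}\prod_{t=1}^m\big(1+z(b_tx_{t-1})\big).
\]
The sample $(x_0,b_1,\dots,b_m)$ is sufficient, so $(\P_F)$ is equivalent to $\mathcal C_m$.

For $f\in H_K$ define a continuous $\P^0$-martingale $M(f)$, linear in $f$, by $M_0(f)=0$ and, for $t-1\le s\le t$,
\[
M_s(f)-M_{t-1}(f)=\E^0[f(b_tx_{t-1})\mid\mathcal F_s]+\LL_0f(x_{t-1})\,(B'_s-B'_{t-1}-1).
\]
Let $q_t(f,f')$ be the increment over $[t-1,t]$ of the bracket $\langle M(f),M(f')\rangle$. The term with $B'$ ensures that
\begin{equation}\label{eq:4.3}
\E^0[q_t(f,f')\mid\mathcal F_{t-1}]=\LL_0(ff')(x_{t-1}).
\end{equation}
The stochastic exponential of $M(f)$ is a martingale, because $\sup_se^{M_s(f)}$ is integrable. Let $\Q_f$ have density $\exp(M_m(f)-\frac12\langle M(f)\rangle_m)$ with respect to $\P^0$.

Since $\LL_0z=0$, the density process of $\P_F$ is $e^{\ell_{K-1}(x_0)}$ times the stochastic exponential of $\widetilde M=\int\kappa_s\,dM_s(z)$. Here $\kappa_s=(1+M_s(z)-M_{t-1}(z))^{-1}$ on $(t-1,t]$, so $|\kappa_s-1|\le2\bar z(x_{t-1})$. On one time step the conditional density of $\P_F$ with respect to $\P^0$ is at most $2$, and $x_{t-1}$ has law $\mu\le2\mu^0$ under $\P_F$. Girsanov's theorem and \eqref{eq:4.3} therefore bound the relative entropy:
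\begin{align*}
\mathrm{KL}(\P_F\,|\,\Q_y)&=\mu(\ell_{K-1})+\tfrac12\E_F\langle\widetilde M-M(y)\rangle_m\\
&\le n^{-c}+Cm\big(\|z\|_4^4+\|z-y\|_2^2\big).
\end{align*}
By \eqref{eq:4.2} and Pinsker's inequality,
\begin{equation}\label{eq:4.4}
\|\P_F-\Q_y\|_{TV}\le n^{-c}.
\end{equation}

\emph{Step 3: the bracket.} Define a random symmetric operator $E$ on $V_I$ by
\[
\frac1m\sum_{t=1}^mq_t(f,f')=\langle f+Ef,f'\rangle .
\]
It is a statistic, that is, its definition does not involve $F$. Put $E'=\E_FE$. By stationarity and \eqref{eq:4.3},
\[
|\langle E'f,f'\rangle|=\big|\E^0\big[(e^{\ell_K(b_1x_0)}-1)\,q_1(f,f')\big]\big|\le C\int\bar r\,\bar f\,\overline{f'}\,d\mu^0 .
\]
Since $\|y_i\|_4\le2\|z\|_4$, it follows that
\begin{equation}\label{eq:4.5}
\|E'\|\le n^{-c},\qquad\|E'y_i\|_2\le C\|r\|_4\|y_i\|_4\le n^{-1/2-c}.
\end{equation}

For $w,w'\in\mathcal P_i$ the variable $Z_t=q_t(\1_{[bw]},\1_{[b'w']})$ vanishes unless $w=w'$ and $x_{t-1}$ begins with $w$. By the energy inequality \cite[Section 2.1]{Ka}, the bracket of a continuous martingale with values in $[0,1]$ has $l$-th moment at most $l!$. The part coming from $B'$ is at most $1$. Hence $\E_F|Z_t|^l\le2^l\,l!\cdot4\cdot2^{-i}$. Given the sample, the Brownian increments on different steps are independent, with laws determined by the words $b_tx_{t-1}$. So Lemma \ref{lem:3.5} applies.

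In the orthogonal basis $(\1_{[bw]})$ of $V_i$, the operator $\Pi_i(E-E')\Pi_i$ is block diagonal with blocks of size at most $a$, and $\|\1_{[bw]}\|_2^2\asymp2^{-i}$. We conclude that on an event $G$ with $\P_F(G)\ge1-1/n$,
\[
\|\Pi_i(E-E')\Pi_i\|\le CK^3\sqrt{2^i/m}\qquad(1\le i\le I).
\]
With \eqref{eq:4.2} and \eqref{eq:4.5} this gives, on $G$,
\begin{equation}\label{eq:4.6}
\|E\|\le n^{-c},\qquad\sqrt m\sum_{i\le I}\|\Pi_iEy_i\|_2\le n^{-c}.
\end{equation}

\emph{Step 4: completion.} Let $\tau$ be the first time at which $\langle M(f)\rangle_s=2m$ for some unit vector $f\in V_I$, and let $\tau=m$ if there is none. We choose a random operator $T$ on $V_I$ with
\[
m\|Tf\|_2^2=2m\|f\|_2^2-\langle M(f)\rangle_\tau .
\]
If $\|E\|\le(4I)^{-2}$, then $\tau=m$, the requirement is $T^*T=\Id-E$, and we take $T$ from Lemma \ref{lem:3.6}. Otherwise we take the positive semidefinite solution. The definitions of $\tau$ and $T$ do not involve $F$.

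Enlarge $\P^0$ by an independent standard Gaussian vector $Y\in V_I$. For $f\in V_I$ let $\widetilde\Q_f$ have density
\[
e^{M_\tau(f)-\frac12\langle M(f)\rangle_\tau}\;e^{\sqrt m\langle Tf,Y\rangle-\frac m2\|Tf\|_2^2}=e^{\langle S,f\rangle-m\|f\|_2^2},
\]
where $S\in V_I$ represents the linear form $f\mapsto M_\tau(f)+\sqrt m\langle Tf,Y\rangle$. Integrating first over $Y$, we see that this is a probability density for every $f\in V_I$. Hence $S$ has law $\mathcal N(2mf,2m\Id)$ under $\widetilde\Q_f$. As $S$ is sufficient, the experiment $(\widetilde\Q_{y(F)})_F$ is exactly equivalent to $\G(\sqrt{2m}\,y)$.

On $G$, the measure $\widetilde\Q_y$ is obtained by drawing the path from $\Q_y$ and then $Y$ from $\mathcal N(\sqrt m\,Ty,\Id)$. On this event $\sqrt m\|Ty-y\|_2\le n^{-c}$, by Lemma \ref{lem:3.6} and \eqref{eq:4.6}. Together with \eqref{eq:4.4} this shows that
\[
\big\|\widetilde\Q_y-\P_F\otimes\mathcal N(\sqrt m\,y,\Id)\big\|_{TV}\le n^{-c}.
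\]
Thus $\mathcal C_m\otimes\G(\sqrt m\,y)\approx\G(\sqrt{2m}\,y)$. By \eqref{eq:4.2} and \eqref{eq:3.11} we may replace $y$ by $z$.
\end{proof}

\subsection{The case $\beta>\delta/2$}

\begin{proof}[Proof of Theorem \ref{theo:2.2}]
Put $N_0=\lfloor n/2\rfloor-K^2$ and $N_{p+1}=\lceil N_p/2\rceil$. Let $p_*=O(\log n)$ be the first index with $N_{p_*}\le\sqrt n$. Put $m_p=N_p-N_{p+1}$ for $p<p_*$ and $m_{p_*}=N_{p_*}$, and define
\[
\mathcal D=\mathcal C_{m_0}\otimes\dots\otimes\mathcal C_{m_{p_*}} .
\]

We first identify $\mathcal D$ locally. For $m\le\sqrt n$, the relative entropy of $F$ with respect to $F^0$ in $\mathcal C_m$ is
\[
\mu(\ell_{K-1})+m\,\mu(v_K)\le n^{-c}+2m\|z\|_2^2,
\]
and $m\|z\|_2^2\le n^{-c}$. So $\mathcal C_m$ and $\mathcal T_m$ are both locally close to the trivial experiment, and $\mathcal C_{m_{p_*}}\approx\mathcal T_{N_{p_*}}$ locally. For $p<p_*$ we have $\sqrt n/3\le m_p\le N_{p+1}$. Proposition \ref{prop:4.2} gives $\mathcal C_{m_p}\otimes\mathcal T_{N_{p+1}}\approx\mathcal T_{N_p}$ locally. By downward induction and \eqref{eq:3.12},
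\begin{equation}\label{eq:4.7}
\mathcal D\approx\mathcal T_{N_0}\approx\mathcal T_{n/2}\approx\G(\sqrt{n/2}\,\Phi)\quad\text{locally}.
\end{equation}

Next we show that $\mathcal E_n\approx\mathcal D\otimes\mathcal D$ on $\Theta$. In $\{0,\dots,n-1\}$ place two intervals of length $m_p+K-1$ for each $p$, separated by gaps of length $K$. They fit, and they leave at most $2K^2+1$ sites uncovered. Let $\mathcal E'$ be the experiment of observing the symbols in these intervals. By \eqref{eq:3.4}, $\mathcal E'\approx\mathcal D\otimes\mathcal D$.

Clearly $\mathcal E'$ can be obtained from $\mathcal E_n$. Conversely, compute a pilot $\widehat F$ from a longest interval and fill the uncovered sites according to their conditional law under $\widehat F$. At most $3K^3$ factors in \eqref{eq:3.7} involve an uncovered site, and the others cancel in this conditional law. If $F\in U_n(\widehat F)$, Lemma \ref{lem:3.1} shows that the conditional laws under $F$ and $\widehat F$ differ by a factor $\exp(O(K^3n^{-c}))$. Hence $\mathcal E_n\approx\mathcal E'$.

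By Lemma \ref{lem:4.1}, both $\mathcal D$ and $\mathcal G=\G(\sqrt{n/2}\,\Phi)$ have pilots. Applying Lemma \ref{lem:3.4} twice to \eqref{eq:4.7}, we obtain
\[
\mathcal E_n\approx\mathcal D\otimes\mathcal D\approx\mathcal D\otimes\mathcal G\approx\mathcal G\otimes\mathcal G\quad\text{on }\Theta .
\]
The last experiment is equivalent to $\G(\sqrt n\,\Phi)$.
\end{proof}

From now on $\mu$, $\phi$, $g$ and $\LL$ again refer to the Gibbs measures themselves.

\begin{proof}[Proof of Theorem \ref{theo:2.4}]
The estimator is given by Lemma \ref{lem:4.1} and \eqref{eq:3.7}. By Theorem \ref{theo:2.2} and \eqref{eq:3.12}, $\mathcal E_n\approx\G(\sqrt n\,z)$ locally, where $z=e^{v_K}-1$. Norms in $H_K$ are the same for $\mu_{F^0}$ and for its Markov approximation. By \eqref{eq:3.6} we may replace $z$ by $z'=e^{\phi-\phi^0}-1\in L^2(\mu_{F^0})$.

We have $z'\in\ker\LL_0$, and on this kernel $\|\cdot\|_{F^0}$ is the $L^2(\mu_{F^0})$-norm. The function $f=z'-(\phi-\phi^0)$ satisfies $|f|_\beta\le C$ and $|f|\le C(r^2+e^{-cK})$. So \eqref{eq:3.5} and Lemma \ref{lem:3.1} give $n\|f\|^2_{F^0}\le n^{-c}$. It remains to note that $\phi-\phi^0$ and $F-F^0$ define the same element of $\mathcal H_{F^0}$.
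\end{proof}

\subsection{The case $\beta\le\delta/2$}
Let the index $0$ now refer to $F_*$. Fix a small $\lambda\in(0,1)$. Constants will not depend on $\lambda$, and limits are taken as $n\to\infty$ with $\lambda$ fixed. Choose a letter $b_0$ with two predecessors $b_1\ne b_2$. Let $\mathcal P$ be the set of words beginning with $b_0$ such that $\mu^0[w]\le\lambda/n<\mu^0[w^-]$. Their cylinders partition $[b_0]$, and $\mu^0[w]\asymp\lambda/n$. Put $h_w=(\mathfrak m[w]/\mathfrak m[b_0])^{1/2}$. Then
\[
\sum_{w\in\mathcal P}h_w^2=1,\qquad h_w\le n^{-c},\qquad h_w\le C\rho(w),
\]
the last bound because $\beta\le\delta/2$. For $\omega\in\{\pm1\}^{\mathcal P}\cup\{0\}$ put
\[
e_w=\kappa\,\frac{\1_{[b_1w]}-\1_{[b_2w]}}{g^0},\qquad z_\omega=\sum_w\omega_wh_we_w,\qquad F_\omega=F_*+\log(1+z_\omega).
\]
The $e_w$ have disjoint supports, so $|z_\omega|_\beta\le C\kappa$. We fix the constant $\kappa>0$ so small that all $F_\omega$ lie in $\Theta$. Since $\LL_0e_w=0$, the normalized potential of $F_\omega$ is $\phi^0+\log(1+z_\omega)$.

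The variables $\xi_w=S_ne_w$ are orthogonal in $L^2(\mu^0)$, and
\begin{equation}\label{eq:4.8}
\|\xi_w\|_2\asymp\sqrt\lambda,\qquad\|\xi_w\|_1\le C\lambda .
\end{equation}
For a centred Gaussian variable these two norms are comparable. The proof turns this discrepancy into a decision problem. Put
\[
Z_\omega=S_nz_\omega=\sum_w\omega_wh_w\xi_w,\qquad\Lambda_\omega=\prod_{t<n}(1+z_\omega\circ\sigma^t).
\]

\begin{lemma}\label{lem:4.3}
Uniformly in $\omega$, $\omega'$ and $x$:
\begin{enumerate}
\item $\mu_{F_\omega}[x|_n]/\mu^0[x|_n]=(1+o(1))\Lambda_\omega(x)$;
\item $\|\Lambda_\omega-1-Z_\omega\|_1\le C\lambda+o(1)$;
\item the laws of the sample under $F_\omega$ and $F_{\omega'}$ have total variation distance $2\,\mathsf N(\frac12\|Z_\omega-Z_{\omega'}\|_2)-1+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ consist of the last $K$ letters of $x|_n$. By \eqref{eq:3.6}, $\mu[x|_n]=\mu[u]\exp(S_{n-K}\phi(x)+o(1))$ uniformly on $\Theta$. By \eqref{eq:3.4}, $\mu[u]=(1+o(1))\LL^{2K}\1_{[u]}$. Since $K\|z_\omega\|_\infty\to0$, (1) follows.

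For (2) and (3) it suffices to consider sequences of pairs $\omega,\omega'$ along which the covariance matrix of $(Z_\omega,Z_{\omega'})$ converges. Read backwards, the $z_\omega\circ\sigma^t$ are uniformly small martingale differences under $\mu^0$. By \eqref{eq:3.5},
\[
\Var S_n(z_\omega z_{\omega'})\le CKn^{-c}+Cne^{-cK}\to0,
\]
and the same holds for the squares. The martingale central limit theorem \cite[Theorem 3.2]{HH} shows that $(Z_\omega,Z_{\omega'})$ is asymptotically normal with the limiting covariance. By Taylor expansion, $\log\Lambda_\omega-Z_\omega+\frac12\|Z_\omega\|_2^2\to0$ in probability. The $\Lambda_\omega$ and their limit have mean one, so they are uniformly integrable. Thus the quantities in (2) and (3) converge to their Gaussian counterparts. For (3) use \eqref{eq:3.11}. For (2) use
\begin{equation}\label{eq:4.9}
\E\big(e^{Z-s/2}-1-Z\big)^2=e^s-1-s\qquad\text{if }Z\sim\mathcal N(0,s),
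\end{equation}
and $\|Z_\omega\|_2^2\le C\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:2.3}]
Suppose that $\Delta(\mathcal E_n,\G(\Xi))\to0$ along a subsequence, for some drifts $\Xi=\Xi^n$. We may assume $\Xi(F_*)=0$. Write $\Xi_\omega=\Xi(F_\omega)$ and $s_w=h_w\|\xi_w\|_2$.

We first show that $\Xi_\omega$ is almost linear in $\omega$. The total variation distance between the laws of two parameters differs by at most $2\Delta$ between the two experiments. Lemma \ref{lem:4.3}(3), \eqref{eq:3.11} and polarization give, uniformly,
\begin{equation}\label{eq:4.10}
\langle\Xi_\omega,\Xi_{\omega'}\rangle=\sum_ws_w^2\,\omega_w\omega'_w+o(1).
\end{equation}
Expand $\Xi_\omega=\sum_{A\subset\mathcal P}\widehat\Xi_A\prod_{w\in A}\omega_w$ on $\{\pm1\}^{\mathcal P}$. Put $\omega'_w=\omega_w\eta_w$ in \eqref{eq:4.10} and average over $\omega$:
\[
\sum_A\|\widehat\Xi_A\|^2\prod_{w\in A}\eta_w=\sum_ws_w^2\eta_w+o(1).
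\]
This holds uniformly on $\{\pm1\}^{\mathcal P}$. Both sums are affine in each $\eta_w$, so it holds uniformly on $[-1,1]^{\mathcal P}$. Taking $\eta\equiv0$ gives $\|\widehat\Xi_\varnothing\|=o(1)$. Subtracting twice the relation for $\eta\equiv\frac12$ from that for $\eta\equiv1$ then gives
\begin{equation}\label{eq:4.11}
\sum_{|A|\ne1}\|\widehat\Xi_A\|^2=o(1).
\end{equation}
A suitable choice of signs $\eta_w$ now yields $\sum_w\big|\|\widehat\Xi_{\{w\}}\|^2-s_w^2\big|=o(1)$, and so $\sum_w(\|\widehat\Xi_{\{w\}}\|-s_w)^2=o(1)$. By Cauchy--Schwarz and \eqref{eq:4.8},
\begin{equation}\label{eq:4.12}
\sum_wh_w\|\widehat\Xi_{\{w\}}\|\ge\sum_wh_ws_w-o(1)\ge c\sqrt\lambda .
\end{equation}

Now let $\omega$ be uniform on $\{\pm1\}^{\mathcal P}$. The statistician chooses $\eta\in\{\pm1\}^{\mathcal P}$ and gains
\[
\Gamma(\omega,\eta)=\sin\Big(\sum_wh_w\omega_w\eta_w\Big).
\]
For fixed $\eta$ we have $\E_\omega\Gamma=0$ and $\E_\omega[\omega_w\Gamma]=c_w\eta_w$, where
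\[
c_w=\sin h_w\prod_{w'\ne w}\cos h_{w'}\in[h_w/2,\,h_w].
\]
By Lemma \ref{lem:4.3}(1),(2) and \eqref{eq:4.8}, every randomized rule in $\mathcal E_n$ has expected gain at most
\[
\sum_wc_wh_w\|\xi_w\|_1+C\lambda+o(1)\le C\lambda+o(1).
\]
In $\G(\Xi)$, with observation $Y$, choose $\eta_w=\operatorname{sign}\langle Y,\widehat\Xi_{\{w\}}\rangle$, with ties broken arbitrarily. By \eqref{eq:4.9}--\eqref{eq:4.11}, the likelihood ratio of $F_\omega$ to $F_*$ differs from $1+\sum_w\omega_w\langle Y,\widehat\Xi_{\{w\}}\rangle$ by at most $C\lambda+o(1)$ in $L^1$, on average over $\omega$. By \eqref{eq:4.12} the expected gain is at least
\[
\sqrt{2/\pi}\sum_wc_w\|\widehat\Xi_{\{w\}}\|-C\lambda-o(1)\ge c\sqrt\lambda-C\lambda-o(1).
\]
Since $|\Gamma|\le1$, the optimal gains in the two experiments differ by at most $2\Delta\to0$. Hence $c\sqrt\lambda\le C\lambda$, which is false for small $\lambda$.
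\end{proof}

\section{Optimal tests}\label{sec:5}

Theorem \ref{theo:2.4} transfers exact constants as well as rates. We illustrate this with the classical Gaussian test between two convex sets.

\begin{theorem}\label{theo:5.1}
Let $\beta>\delta/2$ and $0<\alpha<1$. Let $\Theta_0,\Theta_1\subset U_n(F^0)$ be nonempty and convex, and put
\[
\varrho_n=\sqrt n\,\inf\{\|F'-F\|_{F^0}:F\in\Theta_0,\ F'\in\Theta_1\}.
\]
Among all tests of level $\alpha$ for $\Theta_0$ based on $X_0,\dots,X_{n-1}$, the best guaranteed power on $\Theta_1$ is
\[
\mathsf N\big(\varrho_n+\mathsf N^{-1}(\alpha)\big)+o(1),
\]
uniformly in $F^0$, $\Theta_0$ and $\Theta_1$.
\end{theorem}

\begin{proof}
Consider first the Gaussian shift of Theorem \ref{theo:2.4}. The Neyman--Pearson lemma, applied to almost closest pairs, gives the upper bound without error term. If $\varrho_n=0$, the constant test attains it. Otherwise let $e$ be the unit vector in the direction of the point of least norm in the closure of $\Theta_1-\Theta_0$. By convexity, $\sqrt n\langle e,F'-F\rangle\ge\varrho_n$ for all $F\in\Theta_0$ and $F'\in\Theta_1$. So a threshold test on the component of the observation along $e$ attains the bound. Passing to $\mathcal E_n$ changes levels and powers by $o(1)$, and the formula is continuous in $\alpha$, uniformly in $\varrho_n$.
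\end{proof}

For instance, to test whether a known potential $f$ has an influence when the remaining potential $f_0$ is only known to lie in a convex set $\Theta_0$, take $\Theta_1=\Theta_0+\theta f$. If both sets lie in $U_n(F^0)$, the optimal power is determined by the distance of $\theta f$ from $\Theta_0-\Theta_0$ in $\mathcal H_{F^0}$. The set $\Theta_0$ may be infinite-dimensional. This is a local semiparametric version of the problem in \cite[Section 5.2]{DKLL}.

\section{Applications}\label{sec:6}

\begin{example}
Let $\chi\equiv\log(1/q)$ with $0<q<1$, and let $\beta=1$. Then $\Theta$ consists of the potentials for which $F-F_*$ varies by at most $Rq^k$ on cylinders of length $k$, and $\delta=h_{\rm top}/\log(1/q)$. The experiment is asymptotically a Gaussian shift if and only if $q^2e^{h_{\rm top}}<1$.
\end{example}

\begin{example}
Let $\Omega$ code the Cantor repeller of an expanding $C^2$ interval map $T$ with disjoint full branches, and let $\chi=\log|T'|$. The coding is bi-Lipschitz. So the threshold for H\"older potentials on the repeller is half of its Euclidean Hausdorff dimension. For an expanding $C^2$ circle map the coding is Lipschitz and $\delta=1$. Theorem \ref{theo:2.2} then applies to the itineraries under every bounded family of H\"older potentials with exponent above $1/2$.
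\end{example}

\begin{example}
Let $\beta>\delta/2$, and let $f_1,\dots,f_d$ be $\beta$-H\"older with invertible Gram matrix $\Sigma$ in $\mathcal H_{F_*}$. Consider $F=F_*+n^{-1/2}\sum_ih_if_i$ with $h$ in a bounded set. The normalized potential depends analytically on the coefficients \cite{PP}, so $\|\phi-\phi^0\|_\infty=O(n^{-1/2})$, and \eqref{eq:3.4} gives $D_n(F,F_*)=O(K)$. By Theorem \ref{theo:2.4} the sample is asymptotically equivalent to one observation from $\mathcal N(h,\Sigma^{-1})$.

Theorem 2.8(3) of the arXiv version of \cite{DKLL} states a non-Gaussian limit law for the maximum likelihood estimator in such families. That statement needs correction, and we have not used it. Already for the potentials $\theta\1_{[1]}$ on the full $2$-shift, the estimator is the logit of the frequency of the letter $1$, which is asymptotically normal with variance $\Sigma^{-1}$.
\end{example}

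\end{document}
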